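\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bmean}{\mathbf{m}}

\begin{document}
\title{Distributionally Robust Auction Design against\\ Self-enforcing Bidding Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller of one good knows only that the distribution of values lies in a convex set, such as the set with given means and range, and her $n$ bidders may form a ring. The members know one another's values, the ring may be able to resell at any price in the range, and the seller cannot tell who is behind a bid. The ring's only constraint is that no member should want to forfeit his share in order to place a secret bid of his own. We show that the optimal revenue guarantee among all \emph{regular} mechanisms, a class containing every finite mechanism and every truthful one, equals that of first-price auctions with a deterministic reserve price. Under mean constraints, symmetric or not, one explicit maximization gives the optimal reserve. With a common mean $m$ and a fixed discount factor, the guarantee approaches $m$ at rate $\log n/n$, while no second-price auction guarantees more than can be guaranteed from a single buyer. We also consider rings that maximize their own surplus. For every prior and every given reserve price, no regular auction format leaves such a ring less surplus than the first-price auction.
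\end{abstract}

\section{Introduction}

Robust auction theory relaxes what the seller is supposed to know about values and beliefs, but it usually keeps one assumption intact: the bidders compete. \citet{che2019} shows that a seller who knows only the means and the range of the values should run a second-price auction with a random reserve price, provided she confines herself to a class of mechanisms that he calls competitive. He also exhibits a mechanism outside this class that earns more against his worst-case distribution, and sets it aside partly because colluding bidders could manipulate it. This suggests that the threat of collusion may be what singles out a standard auction.

What should a seller do if she is as unsure of the bidders' conduct as she is of their values? The familiar advice is to use a first-price auction, in which a ring can obtain a low price only by making a low bid that its own members are tempted to beat \citep{robinson1985,marshallmarx2007}. That advice rests on a comparison of two formats. It leaves open whether some third design, perhaps one that rewards defectors, charges entry fees or allocates by lottery, would do better than both.

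We consider a ring of $n$ bidders who know one another's values and can make side payments. The seller cannot verify identities, so the ring may submit any number of bids, and any member may secretly add one of his own. A defector loses his present and future share of the ring's surplus, which he discounts by a factor $\delta\in[0,1)$. The seller knows only that the value distribution belongs to some convex set and that the good is worth at most $1$ to the ring, whether it is used or resold. She evaluates a mechanism by its lowest revenue over all these environments and all bidding plans that deter defection.

Our main result is that no regular mechanism improves on first-price auctions with a deterministic reserve price. Regularity asks only that the mechanism have an equilibrium when a random number of bidders compete in it. Every mechanism with finitely many possible bids is regular, whatever its allocation and payment rules. When the seller knows the means $m_1\ge\dots\ge m_n$, the optimal guarantee is
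\[
\max_{0\le r<1}\ \frac{1}{1-r}\sum_{i=1}^{n}q_r(1-q_r)^{i-1}(m_i-r)^+,\qquad q_r=1-e^{-(1-\delta)r},
\]
and any maximizer is an optimal reserve price.

Two features of the solution stand out. First, the seller does not need to randomize. Second, with a common mean $m$, the size and patience of the ring matter only through $\nu=(1-\delta)n$. As $\nu$ grows, the reserve vanishes and the guarantee falls short of $m$ by about $(1-m)\ln\nu/\nu$. The guarantee of a second-price auction stays bounded away from $m$ however many bidders there are.

A worst-case criterion allows the ring to follow plans that hurt the seller without being best for the ring. We therefore also study a ring that maximizes its own surplus, with or without resale. Fix a reserve price, and consider all regular auctions that sell whenever they receive a bid, never charge less than the reserve, and allow a bidder to offer exactly the reserve. For \emph{every} prior, the first-price auction minimizes the ring's surplus in this class. It also maximizes revenue, provided the ring's value has no atom at the reserve.

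Both results come from one observation: a ring can imitate competition. It can draw a Poisson number of fictitious copies of each member and submit the bids that these copies would make in equilibrium. A defector is then just one more copy. His gain from defecting is an equilibrium payoff, and such payoffs are bounded by an accounting identity that holds in every format. In the first-price auction the defectors can secure this bound against any bids whatsoever.

The closest work concerns either robust auctions or bidding rings. From \citet{che2019} we take the mean and range constraints and the worst-case criterion; \citet{carrasco2018} solve the case of one buyer. Che notes that an efficient auction leaves colluding bidders nothing to gain by reallocating the good. They can still gain by depressing the price, and this reverses the choice of format. \citet{bbm2019} and \citet{brooksdu2021} study guarantees when competing bidders need not know their own values. The former find the first-price auction best among standard formats, whereas the latter's unrestricted optimum for common values is a proportional auction.

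\citet{grahammarshall1987} and \citet{mcafeemcmillan1992} analyze rings in given formats. \citet{pavlov2008} and \citet{chekim2009} design auctions against rings that write binding contracts, by exploiting private information inside the ring. Our ring has no information problem, and its difficulty is enforcement. The idea that members defect through secret bids is due to \citet{marshallmarx2007}. We pool the members' incentive constraints as \citet{levin2003} does. \citet{chassangortner2019}, \citet{wzhang2022} and \citet{osw2024} study enforcement in first-price auctions, and \citet{bernheimmadsen2017} show why an impatient cartel may randomize its prices. These papers on enforcement do not optimize over formats.

Our bound for the first-price auction builds on work on coarse correlated equilibria. The random deviation that we use is a version of the one in \citet{syrgkanistardos2013}. \citet{fln2016} find the lowest coarse equilibrium revenue when values are equal and known, and our example uses their price distribution. \citet{lzhang2026} obtains the coarse guarantee for common values and shows that the first-price auction is best among standard formats. Poisson games are due to \citet{myerson1998}, and the first-price equilibrium in such a game is essentially the price dispersion of \citet{butters1977}. To our knowledge, the use of these games to bound what any mechanism can earn from a ring is new, as is the resulting optimality of the first-price auction.

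Section \ref{sec:model} sets out the model. Section \ref{sec:fpa} derives a guarantee for first-price auctions. Section \ref{sec:optimal} proves that it is optimal, treats surplus-maximizing rings, and examines the assumptions. Section \ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

A seller has one good, and there are $n$ risk-neutral bidders with values $\bv\in[0,1]^n$. She knows only that the distribution $F$ of $\bv$ belongs to a nonempty convex set $\mathcal F$. The leading case is that of \emph{mean constraints}, where $\mathcal F$ consists of all distributions with means $\bmean=(m_1,\dots,m_n)$ and $1>m_1\ge\dots\ge m_n>0$. Known higher moments, known marginals and a known prior are other cases.

The bidders form a ring, to which the good is worth $w$, where $\max_i v_i\le w\le1$. The ring may give the good to a member or sell it to an outsider, and the seller knows nothing further about $w$. We call the ring \emph{closed} if $w=\max_i v_i$. All members observe the state $(\bv,w)$.

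The seller cannot tell who stands behind a bid, so a mechanism accepts any finite list of bids. Formally, a mechanism $M=(A,x,t)$ consists of a standard Borel set $A$ of bids and two measurable functions. A bid $b$ that faces the list $\ba=(a_1,\dots,a_k)$, $k\ge0$, wins with probability $x(b|\ba)\ge0$ and pays $t(b|\ba)$. Neither function depends on the order of $\ba$. Payments are bounded and may be negative. Someone who does not bid receives and pays nothing. The probability of sale and the total payment are
\[
Q(\ba)=\sum_{j=1}^k x(a_j|\ba_{-j})\le1,\qquad T(\ba)=\sum_{j=1}^k t(a_j|\ba_{-j}).
\]

A \emph{plan} $\pi$ is a joint distribution of the state and the ring's list $\ba$, such that the distribution of $\bv$ lies in $\mathcal F$ and the expected number of bids is finite. The seller's revenue and the ring's surplus are
\[
R(\pi)=\E[T(\ba)],\qquad S(\pi)=\E[wQ(\ba)-T(\ba)].
\]
A member \emph{defects} by adding one bid on his own account. He knows the state and the plan but not the realized list, and the good is worth $v_i$ to him if he wins it. His best payoff from defecting is
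\[
D_i(\pi)=\sup\ \E\big[v_i\,x(b|\ba)-t(b|\ba)\big].
\]
The supremum is over measurable rules that, given the state, draw a bid $b$ or abstain, independently of $\ba$. Thus $D_i\ge0$. Given $\delta\in[0,1)$, which the seller knows, a plan is \emph{sustainable} if
\begin{equation}\label{eq:sustain}
g(\pi):=(1-\delta)\sum_{i=1}^n D_i(\pi)-S(\pi)\le0 .
\end{equation}

We take \eqref{eq:sustain} as the definition of self-enforcement. To interpret it, suppose that the ring keeps an account that balances in expectation and gives member $i$ an expected share $s_i$ in each auction. A defector forfeits his share and earns nothing afterwards. He is deterred if $s_i/(1-\delta)\ge D_i$, and such shares can add up to $S$ exactly when \eqref{eq:sustain} holds. The case $\delta=0$ is a single auction. We write $\nu=(1-\delta)n$.

The \emph{revenue guarantee} of a mechanism is
\[
\mathcal R(M)=\inf\{R(\pi):\pi\text{ is sustainable in }M\}.
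\]
Nature thus chooses the value distribution, the ring's value and the plan.

\section{Robustly Optimal First-price Auction}\label{sec:fpa}

This section finds a revenue level that first-price auctions guarantee. Section \ref{sec:optimal} shows that it cannot be improved.

\subsection{First-price auctions with a reserve price}

Let $P_\rho$ be the first-price auction with reserve price $\rho$. Bids lie in $[\rho,1]$, the highest bid wins and is paid, and ties are broken uniformly. Let $B$ be the ring's highest bid, with $B=\rho$ if it makes none. Then
\begin{equation}\label{eq:B}
T-\rho Q=B-\rho .
\end{equation}
Nature minimizes $R$ subject to $g\le0$. In any mechanism, placing weight $r$ on the constraint gives the Lagrangian
\begin{equation}\label{eq:lagr}
(1-r)R+rg=\E[T-rwQ]+(1-\delta)r\sum_{i=1}^nD_i .
\end{equation}
A sale gives the ring something worth up to $1$ with which to buy loyalty, so it has a shadow cost of up to $r$. This suggests setting the reserve price equal to the weight $r$.

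\subsection{An example with equal values}

Suppose that every member has value $m$, that $w=1$, and that the reserve is $r<m$. To hold a defector's payoff down to $\eta$, the ring needs $(m-b)\Prob(B<b)\le\eta$ for all $b>r$. Write $\eta=(m-r)e^{-\mu}$. The cheapest way to meet this condition is to make no bid with probability $e^{-\mu}$, and otherwise to bid so that
\begin{equation}\label{eq:example}
\Prob(B\le b)=\frac{\eta}{m-b},\qquad r\le b\le m-\eta .
\end{equation}
Integrating gives $\E[mQ-T]=\mu\eta$. Hence
\[
R=m(1-e^{-\mu})-\mu\eta,\qquad g=(\nu-\mu)\eta-(1-m)(1-e^{-\mu}).
\]
Now let $r$ maximize $(1-e^{-\nu r})(m-r)/(1-r)$, and take $\mu=\nu r$. The first-order condition for $r$ says exactly that $g=0$, and $R$ then equals the maximized value. For $m=1/2$ and $\nu=10$, the reserve is about $0.18$ and revenue is about $0.326$.

The distribution \eqref{eq:example} has a second description. It is that of the highest among a Poisson number of bids, with mean $\mu$, each drawn with density $1/(\mu(m-b))$. These are the equilibrium bids of competitors who do not know how many rivals they face. This description is the one that extends to other values and other mechanisms.

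\subsection{The reserve price for general values}

For $p\ge0$, let $K$ be a random set that contains each member independently with probability $q=1-e^{-p}$. With $v^{(i)}$ denoting the $i$th highest value, define
\begin{equation}\label{eq:Phi}
\Phi(\bv;\rho,p)=\E\Big[\max_{i\in K}(v_i-\rho)^+\Big]=\sum_{i=1}^nq(1-q)^{i-1}(v^{(i)}-\rho)^+ ,
\end{equation}
where an empty maximum is zero. The next lemma shows that whenever the ring pays less than $\Phi$ above the reserve, the shortfall reappears as a temptation to defect.

\begin{lem}\label{lem:defect}
For every $p>0$ and every plan in $P_\rho$,
\[
\E[T-\rho Q]+p\sum_{i=1}^nD_i\ \ge\ \E[\Phi(\bv;\rho,p)].
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:defect}.
\end{proof}

Write $\Phi_r(\bv)=\Phi(\bv;r,(1-\delta)r)$, and set
\[
V_r=\inf_{F\in\mathcal F}\frac{\E_F[\Phi_r(\bv)]}{1-r},\qquad V^*=\sup_{0\le r<1}V_r .
\]

\begin{thm}\label{thm:fpa}
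For every $r\in[0,1)$, we have $\mathcal R(P_r)\ge V_r$. Under mean constraints, $V_r=\Phi_r(\bmean)/(1-r)$, and the supremum $V^*$ is attained at some $r^*\in(0,m_1)$.
\end{thm}
\begin{proof}
The case $r=0$ is immediate, since $V_0=0$. Let $r>0$ and take a sustainable plan. Using $g\le0$, then \eqref{eq:lagr} with $w\le1$, and then Lemma \ref{lem:defect},
\[
(1-r)R\ \ge\ \E[T-rQ]+(1-\delta)r\sum_iD_i\ \ge\ \E[\Phi_r(\bv)] .
\]
The first expression in \eqref{eq:Phi} is convex in $\bv$. Under mean constraints, Jensen's inequality therefore shows that the point mass at $\bmean$ attains the infimum in $V_r$. The resulting function of $r$ is continuous, positive on $(0,m_1)$ and zero elsewhere.
\end{proof}

\begin{cor}\label{cor:rate}
Under mean constraints with a common mean $m$,
\[
V^*=\max_{0\le r\le m}\ (1-e^{-\nu r})\frac{m-r}{1-r}.
\]
As $\nu\to\infty$ with $m$ fixed,
\[
r^*=\frac{\ln\nu+O(1)}{\nu},\qquad V^*=m-(1-m)\frac{\ln\nu}{\nu}+O\Big(\frac1\nu\Big).
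\]
\end{cor}
\begin{proof}
Summing the geometric series in \eqref{eq:Phi} gives the first formula, and shows that for $r\le m$,
\[
m-V_r=\frac{(1-m)r+(m-r)e^{-\nu r}}{1-r}.
\]
The choice $r=\ln\nu/\nu$ yields $m-V^*\le(1-m)\ln\nu/\nu+O(1/\nu)$. In particular $r^*\to0$. Write $\nu r^*=\ln\nu+s$. Once $r^*\le m/2$,
\[
\nu(m-V^*)\ge(1-m)\ln\nu+(1-m)s+\tfrac m2e^{-s}.
\]
The last two terms have a sum that is bounded below and tends to infinity as $|s|\to\infty$. Comparison with the upper bound proves both claims.
\end{proof}

The second-price auction behaves very differently.

\begin{example}
Consider mean constraints with a common mean $m$, and a second-price auction with any random reserve. Let $\alpha\in(0,m)$ solve $\alpha(1-\ln\alpha)=m$. Give all members the same value $v$, with $\Prob(v\ge z)=\alpha/z$ on $[\alpha,1]$, and let the ring be closed. The ring submits the single bid $v$. A defector who wins pays at least $v$, so $D_i=0$ and the plan is sustainable. Revenue from the reserve $z$ is $z\Prob(v\ge z)\le\alpha$.

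Thus, for every $n$ and $\delta$, the guarantee is at most $\alpha$, the single-buyer guarantee of \citet{carrasco2018}. With ten bidders and $m=1/2$, the auction of \citet{che2019} guarantees about $0.464$ under competition and at most $0.187$ against a ring. The first-price auction guarantees about $0.326$ against a ring with $\delta=0$.
\end{example}

\section{Optimal Regular Mechanism}\label{sec:optimal}

\subsection{Optimality of the first-price auction}

Fix a mechanism, a commonly known profile $\bv$ and a rate $p>0$. In the \emph{Poisson game}, the numbers of copies of the $n$ members are independent Poisson variables with mean $p$. Each copy of member $i$ has value $v_i$ and independently bids or abstains according to a mixed strategy $\sigma_i$. We also allow one fixed \emph{standing bid} $a_0$ to be added to the list. Let $\ba$ be the resulting random list. The strategies form an equilibrium if each $\sigma_i$ attains
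\[
U_i(\bv)=\max\Big\{0,\ \sup_{b\in A}\E\big[v_i\,x(b|\ba)-t(b|\ba)\big]\Big\}.
\]
This is the usual definition, because the rivals of a given copy have the same distribution as the whole population \citep{myerson1998}.

A mechanism is \emph{regular} if, for every $p>0$, with no standing bid and with any standing bid, the Poisson game has an equilibrium at every $\bv$ that can be chosen measurably in $\bv$. Call a mechanism \emph{finite} if $A$ is finite. Call it \emph{truthful} if $A=[0,1]$ and, against every list, bidding one's value is at least as good as any other bid and as abstaining.

\begin{lem}\label{lem:regular}
Finite mechanisms, truthful mechanisms and the auctions $P_\rho$ are regular.
\end{lem}
\begin{proof}
See Appendix \ref{app:regular}.
\end{proof}

In an equilibrium, let $y_j$ be the value of the $j$th copy and $x_j$ his probability of winning given the realized bids. Let $t_0$ be the payment of the standing bid, or zero if there is none.

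\begin{lem}\label{lem:poisson}
In any equilibrium of the Poisson game at $\bv$,
\[
\E[T(\ba)]+p\sum_{i=1}^nU_i(\bv)=\E\Big[\sum_jy_jx_j+t_0\Big].
\]
\end{lem}
\begin{proof}
The total number $N$ of copies is Poisson with mean $np$. Given $N$, the copies are independent, and each is a copy of a uniformly chosen member. Let $u_k$ be the expected payoff of a copy who faces $k$ others. Since $k\Prob(N=k)=np\,\Prob(N=k-1)$, the expected total payoff of the copies is
\[
\sum_{k\ge1}\Prob(N=k)\,k\,u_{k-1}=np\sum_{k\ge0}\Prob(N=k)\,u_k=p\sum_iU_i(\bv).
\]
It also equals $\E[\sum_jy_jx_j-(T-t_0)]$.
\end{proof}

If the ring submits the list from this equilibrium, a defector earns at most $U_i(\bv)$. Moreover, the set of members with at least one copy is distributed as $K$ in \eqref{eq:Phi}. Lemma \ref{lem:poisson} therefore gives, in every regular mechanism, a plan for which the inequality of Lemma \ref{lem:defect} is reversed. This leads to the main result.

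\begin{thm}\label{thm:main}
Let $\mathcal F$ be any nonempty convex set of distributions on $[0,1]^n$, and let $\delta\in[0,1)$. Every regular mechanism $M$ has a sustainable plan, and
\[
\mathcal R(M)\ \le\ V^*=\sup_{0\le r<1}\mathcal R(P_r).
\]
If $r^*$ maximizes $V_r$, then $P_{r^*}$ has the highest revenue guarantee among all regular mechanisms. Such an $r^*$ exists under mean constraints.
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The first-price auction does not owe its performance to a continuum of bids. On a grid in $[r,1]$ of mesh $h$ containing both endpoints, the defectors of Lemma \ref{lem:defect} can round their bids up and lose at most $h$ each. The guarantee is then at least $V_r-\nu rh/(1-r)$. So $V^*$ is also the supremum of the guarantee over finite mechanisms.

Some condition like regularity is needed, for the usual reason that a designer can exploit a game with no equilibrium.

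\begin{example}
Consider mean constraints with a common mean $m>1/\nu$. Bids are integers, and the highest integer buys the good at the price $z=m-(1-m)/(\nu-1)$. By naming a large integer a defector wins with probability close to one, so $D_i\ge m-z$. Sustainability then requires
\[
(1-z)\E[Q]\ge S\ge\nu(m-z)=1-z .
\]
The good is therefore always sold, and the guarantee is $z$. By Corollary \ref{cor:rate}, this exceeds $V^*$ when $\nu$ is large.
\end{example}

\subsection{Surplus-maximizing rings}

The plans behind Theorem \ref{thm:main} use a resale value of $1$, and they need not be the ring's favorite plans. Neither feature is needed to compare formats that share a reserve price. Call a mechanism an \emph{auction with reserve $\rho$} if
\begin{enumerate}
\item[(i)] $Q(\ba)=1$ for every nonempty list $\ba$;
\item[(ii)] $t(b|\ba)\ge\rho\,x(b|\ba)$ for all $b$ and $\ba$;
\item[(iii)] some bid $a_0$ satisfies $t(a_0|\ba)=\rho\,x(a_0|\ba)$ for all $\ba$.
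\end{enumerate}
The bid $a_0$ is an offer of exactly the reserve. These conditions hold for first-price and second-price auctions with bids in $[\rho,1]$. They also hold for all-pay auctions and lotteries in which the winner pays $\rho$ on top of his nonnegative bid.

Now fix an arbitrary distribution of the state $(\bv,w)$, which may describe a closed ring, and consider only plans with this distribution. Let $\bar S(M)$ be the supremum of the ring's surplus over sustainable plans. Since it need not be attained, call a sequence of sustainable plans \emph{maximizing} if its surplus tends to $\bar S(M)$.

\begin{thm}\label{thm:ranking}
Fix any distribution of $(\bv,w)$, any $\delta\in[0,1)$ and any $\rho\in[0,1)$. For every regular auction $M$ with reserve $\rho$,
\begin{equation}\label{eq:surplus}
\bar S(M)\ \ge\ \bar S(P_\rho)=\inf_{0\le r<1}\frac{\E\big[(w-\rho)^+-\Phi(\bv;\rho,(1-\delta)r)\big]}{1-r}.
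\end{equation}
Suppose also that $\rho=0$ or $\Prob(w=\rho)=0$. Then revenue along every maximizing sequence in $P_\rho$ converges to $\E[w1_{\{w>\rho\}}]-\bar S(P_\rho)$, and the limit superior of revenue along every maximizing sequence in $M$ is no larger.
\end{thm}
\begin{proof}
See Appendix \ref{app:ranking}.
\end{proof}

Once the reserve is set, the choice of format in this class thus requires no knowledge of the prior, of the number of members or of their patience.

As an illustration, let $\rho=0$, and let the members of a closed ring have one common value with mean $m$. The right side of \eqref{eq:surplus} is then $m\inf_re^{-\nu r}/(1-r)$. If $\nu\le1$ it equals $m$, so the ring takes the whole surplus in every regular auction without a reserve. If $\nu>1$, the first-price auction earns $m(1-\nu e^{1-\nu})$. For $\delta=0$ this is the coarse equilibrium revenue of \citet[Theorem 5]{fln2016}, and Theorem \ref{thm:ranking} shows that no other format in the class earns more from such a ring.

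\subsection{The role of the assumptions}

We return to revenue guarantees and change three assumptions, one at a time. The third change restores named bidders, as in \citet{che2019}. In a \emph{named mechanism}, bidder $i$ has his own finite set of actions, one of which opts out and gives him no good and no payment. The rules may treat bidders differently. The ring chooses one action per member, a defector replaces his own action, and sustainability is again defined by \eqref{eq:sustain}.

\begin{prop}\label{prop:scope}
Assume mean constraints.
\begin{enumerate}
\item[(a)] Suppose that the ring is known to be closed and that $\sum_im_i\ge1$. Then $P_{r^*}$ guarantees at least $V^*$, and no regular mechanism guarantees more than $V^*+(1-\delta)$.
\item[(b)] Suppose that the means are equal and that a defector observes only his own value. Then $P_{r^*}$ is still optimal among regular mechanisms, with guarantee $V^*$.
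\item[(c)] Suppose that the seller can verify identities. Then $P_{r^*}$ guarantees at least $V^*$, and no named mechanism guarantees more than $V^*+(1-\delta)/e$. If the means are equal, none guarantees more than $V^*+4/(e^2n)$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:scope}.
\end{proof}

By parts (a) and (c), ruling out resale or verifying identities is worth little against a patient ring. With equal means, part (c) and Corollary \ref{cor:rate} also show that the leading term $(1-m)\ln\nu/\nu$ of the loss is optimal among named mechanisms.

The guarantee in part (b) covers competitive play as well. Take any Bayes-Nash equilibrium of $P_{r^*}$, under any information structure in which bidders know their own values. Adding a bid below one's value earns no more than switching to that bid, so $D_i$ is at most bidder $i$'s equilibrium payoff. These payoffs sum to at most $S$, so the outcome is sustainable.

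\section{Conclusion}\label{sec:conclusion}

We have considered a seller who cannot verify identities and faces a self-enforcing ring with unknown resale opportunities. For any convex set of value distributions, first-price auctions with a deterministic reserve achieve or approach the best guarantee of any regular mechanism. Among regular auctions with a given reserve, the first-price auction also leaves a surplus-maximizing ring the least, for every prior. We have not found the exact optimum when the ring is known to be closed, nor the best mechanism outside the fixed-reserve class against a surplus-maximizing ring. These questions, and the sale of several units, are left open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:defect}}\label{app:defect}

Fix $\bv$. List the values that exceed $\rho$ as $z_1\le\dots\le z_L$, breaking ties by index. With $q=1-e^{-p}$, define
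\[
c_0=\rho,\qquad c_l=qz_l+(1-q)c_{l-1}\quad(l=1,\dots,L).
\]
By induction $c_{l-1}<c_l<z_l$, and solving the recursion gives $c_L=\rho+\Phi(\bv;\rho,p)$.

Let the member with value $z_l$ draw his bid with density
\begin{equation}\label{eq:density}
\frac{1}{p(z_l-b)},\qquad b\in[c_{l-1},c_l].
\end{equation}
This integrates to one because $z_l-c_l=e^{-p}(z_l-c_{l-1})$. Members with values at most $\rho$ abstain.

A bid $b>B$ wins and earns $z_l-b$, which cancels the denominator in \eqref{eq:density}. Ties have probability zero. Given $B$, this member's payoff is therefore $1/p$ times the length of $[c_{l-1},c_l]\cap(B,\infty)$. The intervals are adjacent and $B\ge\rho$, so the members' payoffs sum to $(c_L-B)^+/p$. Hence
\[
p\sum_iD_i\ \ge\ \E[c_L-B]=\E[\Phi(\bv;\rho,p)]-\E[B-\rho],
\]
and \eqref{eq:B} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:regular}}\label{app:regular}

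In a truthful mechanism, bidding one's value is an equilibrium.

In a finite mechanism, strategy profiles $\sigma$ lie in a product of simplices. Conditional on the number of copies, the payoff of each action is a polynomial in $(\bv,\sigma)$. Payoffs are bounded, so the average over this number converges uniformly and is continuous. Kakutani's theorem gives an equilibrium at every $\bv$. The equilibrium correspondence has a compact graph, so it has a Borel selection by the Kuratowski--Ryll-Nardzewski theorem.

For $P_\rho$ with no standing bid, let each copy use the strategy in Appendix \ref{app:defect}, which is measurable in $\bv$. For $b\in[c_{l-1},c_l]$, the number of bids above $b$ is Poisson with mean
\[
\ln\frac{z_l-b}{z_l-c_l}+p(L-l).
\]
The probability of winning is thus continuous in $b$, and proportional to $1/(z_l-b)$ on this interval. The payoff of a bidder with value $z$ is there a positive multiple of $(z-b)/(z_l-b)$. It is nondecreasing in $b$ if $z\ge z_l$ and nonincreasing if $z\le z_l$. Bids above $c_L$ only raise the price. So every bid in a copy's own interval is optimal, and earns a positive payoff. Abstaining is optimal for values at most $\rho$.

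With a standing bid $a_0$, use the same construction with $a_0$ in place of $\rho$. Bids above $a_0$ earn what they would under that reserve. Bids below $a_0$ lose, and a tie at $a_0$ only lowers the chance of winning. The strategies remain an equilibrium. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The set of plans is convex, because $\mathcal F$ is. The functions $R$ and $S$ are affine in the plan, and each $D_i$ is a supremum of affine functions, so $g$ is convex. All are finite. We use the following standard form of Lagrangian duality.

\begin{lem}\label{lem:multiplier}
Let $f$ be an affine function on a convex set $\Pi$ of plans. Suppose that $g(\pi)<0$ for some $\pi\in\Pi$, and that $f^*=\inf\{f(\pi):\pi\in\Pi,\ g(\pi)\le0\}$ is finite. Then there is $r\in[0,1)$ such that $(1-r)f+rg\ge(1-r)f^*$ on $\Pi$.
\end{lem}
\begin{proof}
The set $C=\{(y,z):y\ge f(\pi),\ z\ge g(\pi)\text{ for some }\pi\in\Pi\}$ is convex and does not meet the open quadrant $\{y<f^*,\ z<0\}$. A separating line has a nonzero, nonnegative normal, which we scale to $(1-r,r)$. Thus $(1-r)y+rz\ge(1-r)f^*$ on $C$. If $r=1$, then $g\ge0$ on $\Pi$, contrary to assumption.
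\end{proof}

Fix a regular mechanism $M$. For $F\in\mathcal F$ and $r\in(0,1]$, define the plan $\pi_{r,F}$ as follows. Draw $\bv$ from $F$, set $w=1$, and submit the list from an equilibrium of the Poisson game at $\bv$, with rate $p=(1-\delta)r$ and no standing bid. Under this plan $D_i\le\E[U_i(\bv)]$ and $Q=\sum_jx_j\le1$. By \eqref{eq:lagr} and Lemma \ref{lem:poisson},
\begin{equation}\label{eq:upper}
(1-r)R(\pi_{r,F})+rg(\pi_{r,F})\ \le\ \E\Big[\sum_j(y_j-r)x_j\Big]\ \le\ \E\Big[\max_j(y_j-r)^+\Big]=\E_F[\Phi_r(\bv)].
\end{equation}
Let $\pi_{0,F}$ submit no bids, so that \eqref{eq:upper} also holds at $r=0$. Since $\Phi_1=0$, the plan $\pi_{1,F}$ is sustainable. There are two cases.

\medskip
\noindent{\bf Case (1):} some plan has $g<0$.

If $\mathcal R(M)=-\infty$, there is nothing to prove. Otherwise, take $r<1$ from Lemma \ref{lem:multiplier} with $f=R$. Together with \eqref{eq:upper}, the lemma gives $(1-r)\mathcal R(M)\le\E_F[\Phi_r(\bv)]$ for every $F\in\mathcal F$. Hence $\mathcal R(M)\le V_r\le V^*$.

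\medskip
\noindent{\bf Case (2):} every plan has $g\ge0$.

At $r=1$, \eqref{eq:upper} now forces $\E[\sum_j(1-y_j)x_j]=0$. So under $\pi_{1,F}$ only copies with value $1$ win. Let $k(\bv)$ be the number of members with value $1$. Lemma \ref{lem:poisson} and $U_i\ge0$ give
\[
\mathcal R(M)\le R(\pi_{1,F})\le\E\Big[\sum_jy_jx_j\Big]\le\E_F\big[1-e^{-(1-\delta)k(\bv)}\big].
\]
For every $r<1$, \eqref{eq:Phi} and concavity imply
\[
\frac{\Phi_r(\bv)}{1-r}\ \ge\ 1-e^{-(1-\delta)rk(\bv)}\ \ge\ r\big(1-e^{-(1-\delta)k(\bv)}\big).
\]
Taking expectations and the infimum over $F$ gives $V_r\ge r\mathcal R(M)$. Letting $r\to1$ yields $\mathcal R(M)\le V^*$.

\medskip
Finally, each $P_r$ is regular by Lemma \ref{lem:regular}, so Theorem \ref{thm:fpa} gives $V_r\le\mathcal R(P_r)\le V^*$. The remaining statements follow. \qed

\subsection{Proof of Theorem \ref{thm:ranking}}\label{app:ranking}

Throughout, $p=(1-\delta)r$. Let $\Omega=\E[(w-\rho)^+]$ and $\varphi(r)=\E[\Phi(\bv;\rho,p)]$. Let $S^*=\inf_{r<1}(\Omega-\varphi(r))/(1-r)$ be the right side of \eqref{eq:surplus}. By (ii), every plan in an auction with reserve $\rho$ satisfies
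\begin{equation}\label{eq:Sbound}
S=\E[(w-\rho)Q]-\E[T-\rho Q]\ \le\ \Omega-\E[T-\rho Q]\ \le\ \Omega .
\end{equation}
Also by (ii), a member with $v_i\le\rho$ never gains from defecting.

\paragraph{The first-price auction leaves at most $S^*$.}
A sustainable plan has $p\sum_iD_i\le rS$. For $r\in(0,1)$, \eqref{eq:Sbound} and Lemma \ref{lem:defect} give
\[
(1-r)S\ \le\ S-p\sum_iD_i\ \le\ \Omega-\varphi(r).
\]
For $r=0$ this is \eqref{eq:Sbound}. Hence $\bar S(P_\rho)\le S^*$.

\paragraph{Every regular auction leaves at least $S^*$.}
If $\Omega=0$, then $S^*=0$ and submitting no bids is sustainable. So assume $\Omega>0$. For $r\in[0,1]$, define the plan $\pi_r$ as follows. If $w\le\rho$, submit nothing. If $w>\rho$, submit the list from an equilibrium of the Poisson game with rate $p$ and the standing bid $a_0$ of (iii). For $r=0$, this list is $a_0$ alone.

In a state with $w\le\rho$, the surplus, the gains from defecting and $\Phi$ are all zero. In a state with $w>\rho$, we have $Q=1$ by (i). Writing $x_0$ for the allocation to $a_0$, Lemma \ref{lem:poisson} and (iii) give, conditional on the state,
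\[
\E[T]+p\sum_iU_i(\bv)=\E\Big[\sum_jy_jx_j+\rho x_0\Big]=\rho+\E\Big[\sum_j(y_j-\rho)x_j\Big]\le\rho+\Phi(\bv;\rho,p).
\]
Averaging over states,
\begin{equation}\label{eq:lower}
S(\pi_r)-p\sum_iD_i(\pi_r)\ \ge\ \Omega-\varphi(r).
\end{equation}

At $r=1$, the set $K$ is empty with probability $e^{-\nu}$. Since $v_i\le w$, we get $\varphi(1)\le(1-e^{-\nu})\Omega$, so \eqref{eq:lower} shows that $g(\pi_1)<0$. Apply Lemma \ref{lem:multiplier} with $f=-S$ to the plans with the given distribution of states. It yields $r<1$ such that
\[
S-p\sum_iD_i=(1-r)S-rg\ \le\ (1-r)\bar S(M)
\]
for all these plans. Combining this with \eqref{eq:lower} gives $\bar S(M)\ge S^*$. The same argument applies to $P_\rho$, which proves \eqref{eq:surplus}.

\paragraph{Revenue.}
Take a sustainable plan in $M$ and delete all bids in states with $w<\rho$. No $D_i$ changes, and by (ii) the surplus rises by at least $\E[(\rho-w)^+Q]$. The new plan is sustainable, so $\E[(\rho-w)^+Q]\to0$ along any maximizing sequence. For every $\varepsilon>0$,
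\[
\E[Q1_{\{w<\rho\}}]\le\Prob(\rho-\varepsilon<w<\rho)+\varepsilon^{-1}\E[(\rho-w)^+Q].
\]
Hence $\E[Q1_{\{w<\rho\}}]\to0$. States with $w=\rho$ contribute nothing to $\E[wQ]$, by assumption. Since $R=\E[wQ]-S$,
\[
\limsup R\ \le\ \E[w1_{\{w>\rho\}}]-\bar S(M)\ \le\ \E[w1_{\{w>\rho\}}]-S^* .
\]

In $P_\rho$, the ring can also add the bid $\rho$ whenever $w>\rho$ and its list is empty. This raises no $D_i$, and it raises the surplus by $\E[(w-\rho)^+(1-Q)]$. The same reasoning gives $\E[(1-Q)1_{\{w>\rho\}}]\to0$ along any maximizing sequence. Therefore $R\to\E[w1_{\{w>\rho\}}]-S^*$. \qed

\subsection{Proof of Proposition \ref{prop:scope}}\label{app:scope}

\paragraph{Part (a).}
Restricting nature cannot lower the guarantee of $P_{r^*}$. For the upper bound, let $\gamma_i=m_i/\sum_jm_j\le m_i$, and draw one member $I$ with these probabilities. Set $v_I=1$, and for $i\ne I$ set
\[
v_i=\frac{m_i-\gamma_i}{1-\gamma_i}\in[0,m_i].
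\]
This distribution $F^\circ$ has the required means. Since $\max_iv_i=1$, every ring is closed under $F^\circ$. Moreover,
\[
\max_{i\in K}(v_i-r)^+\le(1-r)1_{\{I\in K\}}+\max_{i\in K}(m_i-r)^+ .
\]
Hence $\E_{F^\circ}[\Phi_r(\bv)]/(1-r)\le1-e^{-(1-\delta)r}+V_r\le(1-\delta)+V^*$. Now apply Theorem \ref{thm:main} to the set $\{F^\circ\}$.

\paragraph{Part (b).}
Less information weakly lowers each $D_i$. Plans that were sustainable remain so, and the upper bound $V^*$ persists.

For the lower bound, apply the construction of Appendix \ref{app:defect} to member $i$ alone, with reserve $r=r^*$ and with $\nu r$ in place of $p$. The resulting bid depends only on $v_i$, and it gives
\[
\E[T-rQ]+\nu rD_i\ \ge\ (1-e^{-\nu r})\,\E[(v_i-r)^+]\ \ge\ (1-e^{-\nu r})(m-r).
\]
Average over $i$ and use \eqref{eq:lagr}, with $g\le0$ and $w\le1$. This yields $R\ge V^*$.

\paragraph{Part (c).}
A member who replaces his own bid faces a highest rival bid of at most $B$. The bids in \eqref{eq:density} are below his value, so Lemma \ref{lem:defect} and Theorem \ref{thm:fpa} continue to hold.

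For the upper bound, set $\bv=\bmean$, $w=1$ and $p=(1-\delta)r$, with $r\in[0,1]$. Let each member be present independently with probability $p$, without observing who else is present. Absent members opt out. Let $\pi_r$ follow an equilibrium of this finite game. The others' actions are independent of member $i$'s presence, so $D_i$ is his equilibrium payoff when present. Therefore
\[
\E[T]+p\sum_iD_i=\E\Big[\sum_im_ix_i\Big].
\]
This replaces Lemma \ref{lem:poisson}. It gives \eqref{eq:upper} with right side $\tilde\Phi_r(\bmean)$, defined as in \eqref{eq:Phi} but with $q=p$.

If some plan has $g<0$, the argument of Case (1) in Appendix \ref{app:main} bounds the guarantee by $\sup_{r<1}\tilde\Phi_r(\bmean)/(1-r)$. Otherwise, as in Case (2), $\pi_1$ is sustainable and never allocates the good, because every $m_i<1$. The guarantee is then at most zero.

It remains to compare $\tilde\Phi_r$ with $\Phi_r$. With $k(s)=\#\{i:m_i>s\}$,
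\[
\tilde\Phi_r(\bmean)-\Phi_r(\bmean)=\int_r^1\Big(e^{-pk(s)}-(1-p)^{k(s)}\Big)ds .
\]
Since $(1-p)e^p\ge1-p^2$, Bernoulli's inequality gives $(1-p)^k\ge e^{-pk}(1-kp^2)$. The integrand is therefore at most
\[
kp^2e^{-pk}\le p/e\le(1-\delta)/e .
\]
With equal means $k(s)\in\{0,n\}$, and $np^2e^{-np}\le4/(e^2n)$. Dividing by $1-r$ gives both bounds. \qed

\end{document}
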